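# A Short Proof of the Convergence Rate of Adam with Cautious Weight Decay

Claude

*Autonomous unpublished manuscript*

**Abstract.** Chen et al. [CLL+25] proved a nonconvex convergence rate for Adam with cautious weight decay (CWD). We give a one-page proof of their theorem. The required descent inequality is immediate when the momentum stands in for the gradient, and Lipschitz continuity carries it over to the gradient. The proof needs no sign casework, no bound on the probability of a wrong mask, and no martingale estimate. It also gives a stronger result: one of the four error terms vanishes, the constants lose their factor $1/\epsilon$, and the case $\epsilon=0$ is included.

## 1 Introduction

> **Algorithm 1** Adam with cautious weight decay [CLL+25]
>
> **given** $x_1\in\mathbb R^d$, $\eta>0$, $\lambda\ge0$, $\epsilon\ge0$, $\beta_1,\beta_2\in[0,1)$, and $m_0=v_0=0$
>
> **for** $t=1,2,\dots$, draw a stochastic gradient $g_t$ at $x_t$ and set, entrywise,
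> $$
> \begin{aligned}
> m_t&=\beta_1m_{t-1}+(1-\beta_1)g_t, & \widehat m_t&=m_t/(1-\beta_1^t),\\
> v_t&=\beta_2v_{t-1}+(1-\beta_2)g_t^2, & \widehat v_t&=v_t/(1-\beta_2^t),\\
> \delta_t&=\frac{\widehat m_t}{\sqrt{\widehat v_t}+\epsilon}+\lambda\,\mathbb I(m_tx_t\ge0)\,x_t,\qquad & x_{t+1}&=x_t-\eta\delta_t .
> \end{aligned}
> $$

**Cautious weight decay** is a variant of decoupled weight decay [LH19] that shrinks a coordinate only when shrinking does not oppose the optimizer's own step. Its main discrete-time guarantee is Theorem 1 of [CLL+25, Appendix E], a stationarity bound for its combination with Adam [KB15].

**The mask** $\mathbb I(m_tx_t\ge0)$ is the apparent obstacle to a short analysis, because an arbitrarily small error in $m_t$ can flip it. The original proof, which is the only one we know of, estimates how often this happens. In all it uses five lemmas and an imported martingale bound. This paper makes two contributions.

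- We prove the theorem without comparing the mask to any other mask. One Lipschitz estimate handles the adaptive step and the decay together, and the triangle inequality handles the noise.
- Under the same assumptions, we obtain constants that stay bounded as $\epsilon\to0$, we remove the separate $1/T$ term, and we reduce the factor $d$ in the noise term to $\sqrt d$.

Notation is collected in Appendix A.

## 2 Background and Motivation

### 2.1 The stationarity measure

For $z\in\mathbb R^d$, define
$$
\mathcal S_t(z):=\|z\|_2^2+\lambda\|(zx_t)^+\|_1 .
$$
The quantity to be bounded is $\mathcal S_t(\nabla f(x_t))$. Smoothness controls the time average of $\langle\nabla f(x_t),\delta_t\rangle$, so the task is to bound the former by a multiple of the latter, up to a small error.

### 2.2 Avoiding the comparison of masks

Chen et al. compare the step with the one that the exact gradient would have produced. The step is discontinuous in the momentum, which leads to their analysis of sign errors. Its adaptive part can also amplify a momentum error by $1/\epsilon$, and this factor enters their constants.

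We hold the step fixed and vary the argument of $\mathcal S_t$. Both $\mathcal S_t(z)$ and $\langle z,\delta_t\rangle$ are Lipschitz in $z$ on bounded sets. At $z=\widehat m_t$, the identity $q\,\mathbb I(q\ge0)=q^+$ compares them directly. Thus the size of the step matters, but its sensitivity to the momentum does not.

*Table 1: The two proofs. Numbering in the middle column is that of [CLL+25].*

| Task | Original proof | This proof |
|---|---|---|
| Size of the step | Cauchy–Schwarz and geometric sums (Lemma 1) | Comparison of weights |
| Descent | Separate estimates for the adaptive and decay terms, sign casework, conditional Markov inequality (Lemmas 3–5) | One pathwise Lipschitz estimate |
| Momentum error | Three-part expansion and a martingale bound (Fact 1, Lemma 2) | Triangle inequality |
| Summation | Time-dependent bias factors and transient terms | Plain telescoping |

## 3 Convergence Rate

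The assumptions are those of [CLL+25].

**Assumption 1 (Smoothness).** The function $f:\mathbb R^d\to\mathbb R$ is $L$-smooth, and $f\ge f^\star>-\infty$.

**Assumption 2 (Bounded variance).** For every $t$,
$$
\mathbb E[g_t\mid x_t]=\nabla f(x_t),\qquad 
\mathbb E\big[\|g_t-\nabla f(x_t)\|_2^2\mid x_t\big]\le\frac{\sigma^2}{n_{\rm batch}} .
$$

**Assumption 3 (Bounded iterates and gradients).** Almost surely, $\|x_t\|_\infty\le R$ and $\|g_t\|_\infty\le G$ for every $t$.

We abbreviate
$$
M:=\max\{1,G+\epsilon\},\qquad C:=\sqrt{\frac{1-\beta_1}{1-\beta_2}},\qquad U:=C+\lambda R .
$$

**Theorem 1.** *Run Algorithm 1 with $0\le\beta_1\le\beta_2<1$, $\lambda\ge0$, $\epsilon\ge0$ and $\eta>0$. If Assumptions 1–3 hold, then for every $T\in\mathbb N$,*
$$
\frac1T\sum_{t=1}^T\mathbb E\Big[\|\nabla f(x_t)\|_2^2+\lambda\|(\nabla f(x_t)x_t)^+\|_1\Big]
\le\frac{K_1}{\eta T}+K_3\eta+\frac{K_4\sigma}{\sqrt{n_{\rm batch}}},
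$$
*where*
$$
K_1=M\big(f(x_1)-f^\star\big),\qquad
K_4=\sqrt d\,(2G+\lambda R+MU),\qquad
K_3=\frac{MLdU^2}{2}+\frac{\beta_1}{1-\beta_1}K_4L\sqrt d\,U .
$$

**Remark 1.** Theorem 1 of [CLL+25] asserts this bound for $\epsilon>0$, with an additional term $K_2/T$, for some constants depending only on $L,R,G,d,\epsilon,\lambda,\beta_1,\beta_2$ and $f(x_1)-f^\star$. It therefore follows with $K_2=0$. Appendix B shows that the method also recovers the particular constants computed in the original proof.

**Remark 2.** The condition $\beta_1\le\beta_2$ is used only to show $\|\delta_t\|_\infty\le U$. If $\epsilon>0$, one may drop this condition, skip inequality (2) below, and take $U=G/\epsilon+\lambda R$.

### 3.1 The moments as averages

Fix $t$. The weights $w_j(\beta):=(1-\beta)\beta^j/(1-\beta^t)$, for $0\le j<t$, are nonnegative and sum to one, and
$$
\widehat m_t=\sum_{j<t}w_j(\beta_1)\,g_{t-j},\qquad 
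\widehat v_t=\sum_{j<t}w_j(\beta_2)\,g_{t-j}^2 . \tag{1}
$$
Hence $\widehat m_t$ and $\sqrt{\widehat v_t}$ lie in the cube $[-G,G]^d$. So does $\nabla f(x_t)=\mathbb E[g_t\mid x_t]$.

Since $\beta^j/(1-\beta^t)$ is nondecreasing in $\beta$, we have $w_j(\beta_1)\le C^2w_j(\beta_2)$. By Jensen's inequality,
$$
\widehat m_t^2\le\sum_{j<t}w_j(\beta_1)\,g_{t-j}^2\le C^2\,\widehat v_t . \tag{2}
$$
Therefore $\|\delta_t\|_\infty\le U$ and $\|\delta_t\|_2\le\sqrt d\,U$.

### 3.2 From the momentum to the gradient

**Lemma 1.** *Almost surely, for every $t$,*
$$
\mathcal S_t(\nabla f(x_t))\le M\langle\nabla f(x_t),\delta_t\rangle+K_4\|\nabla f(x_t)-\widehat m_t\|_2 .
$$

*Proof.* Hold $x_t$ and $\delta_t$ fixed, and let $\Phi(z):=\mathcal S_t(z)-M\langle z,\delta_t\rangle$. The vectors $m_t$ and $\widehat m_t$ have the same signs, so
$$
\langle\widehat m_t,\delta_t\rangle
=\left\|\frac{\widehat m_t^2}{\sqrt{\widehat v_t}+\epsilon}\right\|_1+\lambda\|(\widehat m_tx_t)^+\|_1
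\ge\frac{\mathcal S_t(\widehat m_t)}{M}.
$$
That is, $\Phi(\widehat m_t)\le0$. On $[-G,G]^d$, the three terms of $\Phi$ are Lipschitz in each coordinate, with constants $2G$, $\lambda R$ and $MU$. Thus
$$
\Phi(\nabla f(x_t))\le(2G+\lambda R+MU)\,\|\nabla f(x_t)-\widehat m_t\|_1\le K_4\|\nabla f(x_t)-\widehat m_t\|_2 .\qquad\blacksquare
$$

**Lemma 2.** *For every $t$,*
$$
\mathbb E\|\nabla f(x_t)-\widehat m_t\|_2\le\frac{\sigma}{\sqrt{n_{\rm batch}}}+\frac{\beta_1}{1-\beta_1}\,\eta L\sqrt d\,U .
$$

*Proof.* By Assumptions 1 and 2, a gradient drawn $j$ steps ago satisfies
$$
\mathbb E\|\nabla f(x_t)-g_{t-j}\|_2
\le\mathbb E\|\nabla f(x_{t-j})-g_{t-j}\|_2+L\,\mathbb E\|x_t-x_{t-j}\|_2
\le\frac{\sigma}{\sqrt{n_{\rm batch}}}+j\,\eta L\sqrt d\,U .
$$
Average over $j$ with the weights $w_j(\beta_1)$. By (1) and the triangle inequality, it remains only to bound the mean of $j$:
$$
\sum_{j<t}j\,w_j(\beta_1)=\sum_{k=1}^{t-1}\sum_{j=k}^{t-1}w_j(\beta_1)\le\sum_{k\ge1}\beta_1^k=\frac{\beta_1}{1-\beta_1},
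$$
where we used $w_j(\beta_1)=\beta_1^k\,w_{j-k}(\beta_1)$. $\blacksquare$

*Proof of Theorem 1.* Smoothness gives
$$
\langle\nabla f(x_t),\delta_t\rangle\le\frac{f(x_t)-f(x_{t+1})}{\eta}+\frac{\eta LdU^2}{2}.
$$
Substitute this into Lemma 1, take expectations, and apply Lemma 2:
$$
\mathbb E\,\mathcal S_t(\nabla f(x_t))\le\frac M\eta\,\mathbb E\big[f(x_t)-f(x_{t+1})\big]+K_3\eta+\frac{K_4\sigma}{\sqrt{n_{\rm batch}}} .
$$
Now average over $t=1,\dots,T$. The differences telescope to at most $f(x_1)-f^\star$. $\blacksquare$

## 4 Related Work

**Cautious weight decay.** The algorithm, the stationarity measure and the form of the rate are due to Chen et al. [CLL+25]. The bound on the adaptive step that follows from (2) is their Lemma 1, which we have reproved. The identity $q\,\mathbb I(q\ge0)=q^+$ already appears in their continuous-time Lyapunov calculations. Their discrete-time treatment of sign errors is in the style of the signSGD analysis of Bernstein et al. [BWAA18], which also supplies their martingale bound.

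**Descent with an inexact gradient.** Combining a descent inequality with a bound on the momentum error is a standard plan, and the original proof follows it too. Cutkosky and Mehta [CM20] use it for normalized SGD, with a pathwise inequality that is linear in the error. Guo et al. [GXY+21] use a squared-error version for Adam-type methods.

The closest precedent for Lemma 1 is the analysis of stochastic Frank–Wolfe methods [RSPS16, MHK20], which covers Lion and Muon with ordinary weight decay [PXA+25, SW25]. There one uses an exact property of the step relative to the gradient estimate, and then pays for exchanging the estimate with the gradient. Our contribution is the observation that the same exchange works for the CWD measure and makes any analysis of the mask unnecessary.

**Analyses of Adam.** The normalization in (1) is the purpose of bias correction in [KB15]. The error of the corrected momentum has been tracked directly before, for example in [LRJ23, ZH26]. For Adam without CWD, guarantees that allow $\epsilon=0$ are known; see [ZLC+26]. Our proof invokes no result from any of the works in this section.

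## 5 Conclusion

The convergence rate of Adam with CWD follows from three facts: the step is bounded, its inner product with the momentum dominates the stationarity measure at the momentum, and the momentum is an average of recent gradients. The discontinuity of the mask plays no role, and neither does the dependence among the mask, the preconditioner and the noise. Our argument concerns the discrete-time theorem only, and does not address the continuous-time discussion of sliding modes in [CLL+25].

## Appendix A: Notation and Definitions

Products, quotients, roots, inequalities, the indicator $\mathbb I$ and the positive part $q^+=\max\{q,0\}$ act on vectors entrywise. We set $0^0=1$. If $\epsilon=0$ and an entry of $\widehat v_t$ vanishes, then by (2) so does that entry of $\widehat m_t$, and we read $0/0$ as $0$.

The point $x_1$ is deterministic. Inequalities between random variables hold almost surely. All random variables in the proof are bounded by Assumption 3, so their expectations exist.

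A differentiable function $f$ is *$L$-smooth* if $\nabla f$ is $L$-Lipschitz in the Euclidean norm. Integrating along the segment from $x$ to $y$ then gives
$$
f(y)\le f(x)+\langle\nabla f(x),y-x\rangle+\tfrac L2\|y-x\|_2^2 .
$$

## Appendix B: Recovering the Original Constants

This appendix is not needed for Theorem 1. The proof in [CLL+25] takes $\epsilon>0$ and enlarges $G$ so that $G\ge1/(1-\beta_1)$, whence $M=G+\epsilon$. With $B:=G/\epsilon+\lambda R$, it arrives at $K_1'=K_1$ and
$$
K_2'=\frac{\beta_1GdMB}{1-\beta_1},\qquad
K_3'=MLd(C^2+\lambda^2R^2)+\frac{\beta_1LdUMB}{1-\beta_1},\qquad
K_4'=\frac{dMB}{\sqrt{1+\beta_1}} .
$$
Our constants are no larger than these once $\epsilon$ is small. To match them for every $\epsilon>0$, write $a=\nabla f(x_t)$, $h=\sqrt{\widehat v_t}+\epsilon$ and $s=\mathbb I(m_tx_t\ge0)$. In Lemma 1, replace $\Phi$ by
$$
\Psi(z):=\langle a/h,\;z-\widehat m_t\rangle+\lambda\|(zx_t)^+\|_1-\lambda\langle z,sx_t\rangle .
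$$
Then $\Psi(\widehat m_t)=0$ and $\Psi(a)\ge\mathcal S_t(a)/M-\langle a,\delta_t\rangle$. Both $q\mapsto q^+$ and $q\mapsto q^+-q$ are $1$-Lipschitz, so $\Psi$ is $B$-Lipschitz in each coordinate. Hence Lemma 1 and Theorem 1 hold with $K_4=\sqrt d\,MB$. The resulting $K_3$ is at most $K_3'$ because $U^2/2\le C^2+\lambda^2R^2$, and $K_4\le K_4'$ whenever $d\ge2$.

For $d=1$, a factor $\sqrt{1+\beta_1}<\sqrt2$ remains in $K_4$. It can be removed if the errors $\xi_t=g_t-\nabla f(x_t)$ are uncorrelated across time, which is the property behind the martingale bound in the original proof. Put $\tau=\sigma/\sqrt{n_{\rm batch}}$, and in Lemma 2 bound the noise by $\mathbb E\big|\sum_jw_j(\beta_1)\xi_{t-j}\big|$.

- For $t\ge2$, this is at most $\tau/\sqrt{1+\beta_1}$, since $\sum_jw_j(\beta_1)^2\le w_0(\beta_1)\le1/(1+\beta_1)$.
- For $t=1$, it is at most $\min\{\tau,G\}\le\tau/\sqrt{1+\beta_1}+\beta_1G$.

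This gives the noise constant $K_4'$, at the cost of an extra term $\beta_1GMB/T\le K_2'/T$.
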